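\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\spn}{span}

\title{On the Hessian--Vector Cost of Universal Trust-Region Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sirotenko recently proved that the basic trust-region method minimizes a convex
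function with $\nu$-H\"older Hessian in $\cO(\eps^{-1/(1+\nu)})$ iterations if
each step attains a fixed fraction of the optimal model decrease. He asked
whether scalable subproblem solvers admit the same guarantee. We determine the
cost of this guarantee in Hessian--vector products, for convex problems of
unrestricted dimension whose Hessian is bounded and $\nu$-H\"older and whose
initial sublevel set stays within bounded distance of the minimizers. First, if
the fraction exceeds one half, every deterministic matrix-free implementation
needs $\Omega(\eps^{-(4+\nu)/(2+2\nu)})$ products in the worst case. For every
$\nu\in[0,1]$ this exceeds the $\cO(\eps^{-1})$ cost of Cauchy steps. With the
tolerances used in Sirotenko's local convergence theorem, the exponent grows by
one. Both bounds are attained. Second, the Steihaug--Toint method with forcing
term $\min\{\kappa,\|g_k\|^\theta\}$, $\theta\in[0,1]$, keeps the universal
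iteration bound, up to a logarithm if $\theta=0$. Its worst-case number of
products, however, has the exact exponent
$\min\{1+2\theta,\frac1{1+\nu}+\frac23(1+\theta)\}\ge1$. Third, a solver based
on shifted systems keeps the iteration bound with
$\cO(\eps^{-(2+\nu)/(2+2\nu)})$ products. The upper bounds assume a standard
safeguard on radius growth. In the lower-bound examples, every acceptance ratio
up to the stated cost equals one.
\end{abstract}

\section{Introduction}

We study the convex problem
\begin{equation}
\min_{x\in\R^n} f(x), \tag{P}
\end{equation}
where $f$ has a $\nu$-H\"older-continuous Hessian, $\nu\in[0,1]$, and attains
its minimum $f_\star$ on a set $X_\star$. The dimension is large, and the Hessian
is available only through its products with vectors.

Following Sirotenko \cite{Sir26}, a method is called \emph{universal} under
convexity if it finds an $\eps$-approximate minimizer in
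$\cO(\eps^{-1/(1+\nu)})$ iterations without being given $\nu$ or the H\"older
constant. He showed that the classical trust-region method \cite{CGT00} is
universal when its steps achieve a fixed fraction of the optimal model decrease.
The concluding section of \cite{Sir26} asks whether this analysis extends to
Krylov-subspace and truncated conjugate-gradient (CG) solvers.

For such solvers, the natural benchmark is the same algorithm with Cauchy steps.
It uses one product per iteration and $\cO(\eps^{-1})$ iterations \cite{GYY16}.
We show that the universal iteration bound does extend to truncated CG, but that
neither the inexactness condition of \cite{Sir26}, with a fraction above one
half, nor the usual CG residual test improves on this benchmark in total work.
For the former condition the obstruction is information-theoretic: no
deterministic solver avoids it, even if it reuses everything learned in earlier
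iterations.

\paragraph{Related literature}
The closest work is \cite{Sir26}, which builds on the convex analysis of
adaptive cubic regularization in \cite{CGT12} and counts outer iterations only.
Truncated CG is due to Toint \cite{Toi81} and Steihaug \cite{Ste83}, and forcing
terms go back to \cite{DES82}. Yuan \cite{Yua00} proved that truncated CG attains
half of the optimal decrease of a strictly convex model, provided that no
residual test stops it early.

The cost of a \emph{single} subproblem is well understood. Carmon and Duchi
\cite{CD18} give matching upper and lower bounds for Krylov solutions, and the CG
residual norms of one linear system can be prescribed freely \cite{HS52}. These
results do not determine the cost of a run, because all its subproblems must
come from one convex function, at points selected by the solver. For a whole
run, the general oracle lower bound is $\Omega(\eps^{-1/2})$ gradients and
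products \cite{NY83}; see \cite{Tup26} for a linear-span version with Lipschitz
Hessians. Upper bounds on the total number of products are known for modified
trust-region methods in the nonconvex regime \cite{CRRW21,CW22}. Slow nonconvex
examples for outer iterations appear in \cite{CGT10,JMJT26}.

We borrow several techniques. As in \cite{CGT10,JMJT26}, we prescribe the
iterates first and arrange that every step is very successful. We hide
coordinates by a resisting oracle \cite{NY83}, and we slow down a construction
by attaching quadratic chains, an idea from \cite{CDHS21}. Convex pieces are
joined by the regularized maximum \cite[Chapter~I, \S5]{Dem12}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Step} & \textbf{Iterations} & \textbf{Products} & \textbf{Products, $\nu=1$}\\
\midrule
Cauchy point \cite{GYY16} & $\cO(\eps^{-1})$ & $\cO(\eps^{-1})$ & $\cO(\eps^{-1})$\\
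\midrule
Fractional decrease, $\tau_k=\bar\tau<1$ & $\cO(\eps^{-\alpha})$ \cite{Sir26}
 & $\Theta(\eps^{-(1+3\alpha)/2})$ & $\Theta(\eps^{-5/4})$\\
Same, $\tau_k=\min\{\bar\tau,\|g_k\|^2\}$ & $\cO(\eps^{-\alpha})$ \cite{Sir26}
 & $\Theta(\eps^{-(3+3\alpha)/2})$ & $\Theta(\eps^{-9/4})$\\
Steihaug--Toint, $\theta=0$ & $\cO(\eps^{-\alpha}\log\frac1\eps)$
 & $\Theta(\eps^{-1})$ & $\Theta(\eps^{-1})$\\
Steihaug--Toint, $0<\theta\le1$ & $\cO(\eps^{-\alpha})$
 & $\Theta(\eps^{-e(\nu,\theta)})$ & $\Theta(\eps^{-3/2})$ at $\theta=\frac12$\\
Shifted systems & $\cO(\eps^{-\alpha})$
 & $\cO(\eps^{-(1+\alpha)/2})$ & $\cO(\eps^{-3/4})$\\
\bottomrule
\end{tabular}
\caption{Worst-case complexity under Assumption~\ref{ass:class}, with
$\alpha=1/(1+\nu)$ and $e(\nu,\theta)$ from \eqref{eq:exponent}. Our upper bounds
use Assumption~\ref{ass:radius}. The fractional-decrease rows refer to the best
deterministic implementation.}
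\label{tab:results}
\end{table}

\paragraph{Literature gap}
We know of no lower bound showing that, on a convex function, a trust-region
method can incur the worst-case number of iterations and the worst-case cost per
subproblem simultaneously. We also know of no tight bound on the total work of
the Steihaug--Toint method on the convex H\"older classes.

\paragraph{Contributions}
All results concern the problem class of Assumption~\ref{ass:class}. The upper
bounds also use the radius safeguard of Assumption~\ref{ass:radius}.

First, suppose that each step must attain the fraction $1/(1+\tau_k)$ of the
optimal model decrease, where $\tau_k\le\bar\tau<1$. We prove that every
deterministic matrix-free implementation needs
\[
\Omega\bigl(\eps^{-(4+\nu)/(2+2\nu)}\bigr)
\]
products (Theorem~\ref{thm:Alower}). Under the condition
$\tau_k\le\|\nabla f(x_k)\|^2$, which \cite{Sir26} uses to obtain local Newton
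rates, the bound grows by a factor $\eps^{-1}$. A Krylov solver attains both
bounds (Theorem~\ref{thm:Aupper}).

Second, we answer the question on truncated CG. With forcing exponent
$\theta\in[0,1]$, the Steihaug--Toint method is universal, up to a logarithm when
$\theta=0$ (Theorem~\ref{thm:Biter}). Its worst-case number of products is
$\Theta(\eps^{-e(\nu,\theta)})$, where
\begin{equation}\label{eq:exponent}
e(\nu,\theta):=\min\Bigl\{1+2\theta,\ \frac1{1+\nu}+\frac{2(1+\theta)}3\Bigr\}
\end{equation}
(Theorems~\ref{thm:Bupper} and~\ref{thm:Blower}). This exponent equals $1$ for
$\theta=0$ and exceeds $1$ for every $\theta>0$.

Third, we show that the trust-region framework itself permits a lower cost. A
solver that knows a bound on the Hessian, and is held to neither stopping test,
is universal and uses $\cO(\eps^{-(2+\nu)/(2+2\nu)})$ products
(Theorem~\ref{thm:C}). Table~\ref{tab:results} collects the bounds.

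\paragraph{Limitations}
We assume exact arithmetic. The hard functions depend on $\eps$, and their
dimension is polynomial in $1/\eps$. Randomized solvers are not covered. For
constant tolerances $\bar\tau\ge1$, we prove the first lower bound only for
CG-based solvers (Corollary~\ref{cor:alltau}). We do not know whether the
logarithm in Theorem~\ref{thm:Biter} is necessary, and we do not claim that
Theorem~\ref{thm:C} is sharp. The modified-ratio method UniCAT of \cite{Sir26}
is not studied.

\section{Algorithmic framework}

We use the notation of \cite{Sir26}. Thus $g_k=\nabla f(x_k)$,
$H_k=\nabla^2f(x_k)$, $F_k=f(x_k)-f_\star$, $\alpha=1/(1+\nu)$, and
\[
m_k(s)=f(x_k)+\ip{g_k}{s}+\tfrac12\ip{H_ks}{s},\qquad
p_k(s)=m_k(0)-m_k(s).
\]
The optimal model decrease is $p_k^\star(\Delta):=\max_{\|s\|\le\Delta}p_k(s)$.

\begin{algorithm}[h]
\caption{Basic trust-region method \cite{CGT00,Sir26}}\label{alg:tr}
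\begin{algorithmic}[1]
\Require $x_0$, $\Delta_0>0$, $0<\eta_1\le\eta_2<1$, $0<\gamma_1\le\gamma_2<1\le\gamma_3$.
\For{$k=0,1,\dots$, as long as $g_k\ne0$,}
\State Obtain $s_k$ with $\|s_k\|\le\Delta_k$ from one of the variants below.
\State Set $\rho_k=(f(x_k)-f(x_k+s_k))/p_k(s_k)$.
\State Set $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.
\State Pick $\Delta_{k+1}/\Delta_k$ in $[\gamma_1,\gamma_2]$ if $\rho_k<\eta_1$,
in $[1,\gamma_3]$ if $\rho_k\ge\eta_2$, and in $[\gamma_2,1]$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\cS=\{k:\rho_k\ge\eta_1\}$ be the set of successful iterations and
$k(\eps)=\min\{k:F_k\le\eps\}$. The \emph{work} $W(\eps)$ is the number of
Hessian--vector products formed in the iterations $k<k(\eps)$.

\paragraph{Variant A: Fractional decrease.}
Given tolerances $\tau_k\ge0$, the step must satisfy
\begin{equation}\label{eq:FD}
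p_k(s_k)\ge p_k^\star(\Delta_k)/(1+\tau_k).
\end{equation}
This is Variant~I of \cite{Sir26}. An \emph{implementation} is a deterministic
procedure that selects the steps and radii and guarantees \eqref{eq:FD} on the
whole problem class. In iteration $k$, it knows all function values and gradients
that Algorithm~\ref{alg:tr} has evaluated so far. It may request products $H_lw$
for any $l\le k$ and any $w$, and has no other access to $f$. Its memory and
computation are unlimited, and it may know $\eps$ and the constants of the class.
Its steps need not lie in a Krylov space.

\paragraph{Variant B: Steihaug--Toint.}
Fix $\kappa\in(0,1)$ and $\theta\in[0,1]$. Follow the polygon through the CG
iterates $y_0=0,y_1,\dots$ for $H_ky=-g_k$, where a direction of zero curvature
gives an infinite last segment. Each segment costs one product. Return the first
point that either has norm $\Delta_k$ or is a vertex $y_j$ with
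\begin{equation}\label{eq:forcing}
\|g_k+H_ky_j\|\le\min\{\kappa,\|g_k\|^\theta\}\,\|g_k\|.
\end{equation}
The choice $\kappa=\theta=\frac12$ appears in \cite[Section~7.1]{NW06}.

\paragraph{Variant C: Shifted systems.}
Let $M$ be a bound on $\|\nabla^2f\|$. For $i=0,1,\dots$, set $\lambda_i=2^{-i}M$
and run MINRES from zero until it finds $y_i$ with
$\|(H_k+\lambda_iI)y_i+g_k\|\le\|g_k\|/32$. Stop at the first $i$ for which
\[
\|y_i\|\ge\Delta_k\qquad\text{or}\qquad\lambda_i\|y_i\|\le\|g_k\|/4,
\]
and return $s_k=\min\{1,\Delta_k/\|y_i\|\}\,y_i$. The loop ends at the latest when
$\lambda_i\Delta_k\le\|g_k\|/4$. A search over shifts with inexact
minimal-residual solves is also used, for acceleration, in \cite{CHJJS22}.

\section{Assumptions and preliminaries}

\subsection{Standing assumptions}

\begin{assumption}[Problem class]\label{ass:class}
Fix $\nu\in[0,1]$ and $L,M,D>0$. The class $\cF=\cF(\nu,L,M,D)$ consists of all
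pairs $(f,x_0)$, in any finite dimension, such that
\begin{itemize}
\item[A1)] $f$ is convex and $C^2$, and $X_\star\neq\emptyset$;
\item[A2)] $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|^\nu$ and
$\|\nabla^2f(x)\|\le M$ for all $x,y$;
\item[A3)] $\operatorname{dist}(x,X_\star)\le D$ whenever $f(x)\le f(x_0)$.
\end{itemize}
\end{assumption}

These are the convex assumptions of \cite{Sir26} together with its
bounded-Hessian assumption. They imply
\begin{equation}\label{eq:basic}
F_k/D\le\|g_k\|\le MD,\qquad F_k\le F_0\le MD^2/2 .
\end{equation}

\begin{assumption}[Radius safeguard, for upper bounds only]\label{ass:radius}
There is $\Delta_{\max}\ge\Delta_0$ such that
$\Delta_{k+1}\le\min\{\Delta_{\max},\max\{\Delta_k,\gamma_3\|s_k\|\}\}$ for all $k$.
\end{assumption}

This holds, for example, if the radius is capped and is enlarged only after steps
that reach the boundary. The lower bounds hold with or without the safeguard.
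They use only that a step with $\rho_k=1$ is accepted and does not shrink the
radius.

The letters $c,C$ denote positive constants that may change from line to line.
They, and the constants hidden in $\cO,\Omega,\Theta$, depend only on
$\nu,L,M,D$ and the algorithmic parameters. In particular, they do not depend on
the dimension.

\subsection{Model estimates}

Taylor's formula gives
\begin{equation}\label{eq:taylor}
|f(x_k+s)-m_k(s)|\le L\|s\|^{2+\nu},\qquad
\|\nabla f(x_k+s)-g_k-H_ks\|\le L\|s\|^{1+\nu}.
\end{equation}
We also need the function-gap model-decrease estimate of \cite{Sir26}:
\begin{equation}\label{eq:MD}
p_k^\star(\Delta)\ge cF_k\min\{\Delta,F_k^\alpha\}\qquad\text{for all }\Delta>0.
\end{equation}
To recall the proof, let $x_\star$ be the minimizer nearest to $x_k$. Convexity
and \eqref{eq:taylor} give $p_k(t(x_\star-x_k))\ge tF_k-L(tD)^{2+\nu}$ for
$t\in[0,1]$. One takes for $t$ a small constant multiple of
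$\min\{\Delta,F_k^\alpha\}$.

\subsection{Counting iterations by phases}

For $0<E\le MD^2/2$, the \emph{phase} $\cI=\cI(E):=\{k:E<F_k\le2E\}$ is an interval
of integers. The phases with $E=2^i\eps$, $i\ge0$, cover all $k<k(\eps)$. Hence a
bound $CE^{-a}$ per phase, with $a>0$, gives a total of $\cO(\eps^{-a})$.

\begin{lemma}[Estimates within a phase]\label{lem:phase}
Let Assumptions~\ref{ass:class} and~\ref{ass:radius} hold. Suppose that the steps
are nonzero and that, for some constant $c_0>0$,
\begin{equation}\label{eq:D}
p_k(s_k)\ge c_0F_k\min\{\|s_k\|,F_k^\alpha\}\qquad\text{for all }k.
\end{equation}
Then, in every phase,
\begin{itemize}
\item[(i)] $\Delta_k\ge cE^\alpha$ for $k\in\cI$;
\item[(ii)] $\sum_{k\in\cI\cap\cS}p_k(s_k)\le2E/\eta_1$;
\item[(iii)] $|\cI|\le C(|\cI\cap\cS|+E^{-\alpha})$;
\item[(iv)] $\sum_{k\in\cI}\|s_k\|^q\le C\bigl(1+\sum_{k\in\cI\cap\cS}\|s_k\|^q\bigr)$
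for $q\in\{\frac23,1\}$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i) we argue as in \cite{Sir26}. Choose $b\in(0,1]$ with
$Lb^{1+\nu}\le c_0(1-\eta_2)$. If $\Delta_k\le bF_k^\alpha$, then \eqref{eq:taylor}
and \eqref{eq:D} give $|1-\rho_k|\le1-\eta_2$, so the radius does not shrink. As
$F_k$ is nonincreasing, induction yields
$\Delta_k\ge\min\{\gamma_1b,\Delta_0F_0^{-\alpha}\}F_k^\alpha$.

Statement (ii) follows from the acceptance test. For (iii), note that the radius
stays in $[cE^\alpha,\Delta_{\max}]$ during the phase. It is multiplied by at most
$\gamma_3$ if $k\in\cS$ and by at most $\gamma_2$ otherwise. Take logarithms and use
$1+|\log E|\le CE^{-\alpha}$.

For (iv), we have $\Delta_{k+1}^q-\Delta_k^q\le\gamma_3^q\|s_k\|^q$ if $k\in\cS$,
and $\Delta_{k+1}^q-\Delta_k^q\le-(1-\gamma_2^q)\|s_k\|^q$ otherwise. The left-hand
sides sum to at least $-\Delta_{\max}^q$.
\end{proof}

\section{An interpolation mechanism for convex lower bounds}

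Estimate \eqref{eq:MD} obtains a decrease of order $F_k^{1+\alpha}$ from a step of
length $F_k^\alpha$. Our examples make the method take steps of \emph{constant}
length for a very small decrease, which is what makes the subproblems expensive.
To fit many long steps into a bounded sublevel set, we move toward a new
orthogonal direction in each iteration. The next lemma shows that convexity then
leaves considerable freedom in the Hessians.

\subsection{A convex interpolation property}

\begin{lemma}[Dimension-free convex interpolation]\label{lem:interp}
Let $K\ge1$ and $\delta\in(0,1]$. In a Euclidean space $V$, consider points $x_k$,
numbers $\varphi_k$, vectors $a_k$ and operators $B_k\succeq0$, for $0\le k\le N$.
Write $s_k=x_{k+1}-x_k$ and assume:
\begin{itemize}
\item[(I1)] $\|x_k\|\le K$, $\|B_k\|\le K/\delta$, and
$\sum_k\ip{a_k}{x}^2\le K^2\|x\|^2$ for all $x\in V$;
\item[(I2)] $1-\frac1{2K}\le\varphi_k\le1$, $\ip{a_k}{x_k}=1$, and
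$\ip{a_k}{x_l}\le1-\frac1K$ for $l\notin\{k,k+1\}$;
\item[(I3)] $\varphi_{k+1}=\varphi_k+\ip{a_k}{s_k}+\frac12\ip{B_ks_k}{s_k}$ and
$\ip{B_ks_k}{s_k}\ge\delta/K$ for $k<N$.
\end{itemize}
Then there is a convex $\varphi\in C^\infty(V)$ with
\[
\varphi(x_k)=\varphi_k,\qquad\nabla\varphi(x_k)=a_k,\qquad\nabla^2\varphi(x_k)=B_k
\qquad(0\le k\le N).
\]
Moreover, $\varphi(x)\ge\frac18(1+\|x\|^2/K^2)$ with equality at $x=0$, and
$\|\nabla^j\varphi\|\le C_K\delta^{1-j}$ on $V$ for $j=2,3$. The constant $C_K$
depends only on $K$.
\end{lemma}

\begin{proof}
Put $b=1/(64K^2)$ and $\xi=b^2\delta/K$. Define the convex functions
$h_{-1}(x)=\frac18(1+\|x\|^2/K^2)$ and
\[
h_k(x)=\varphi_k+\ip{a_k}{x-x_k}
+\sqrt{\xi^2+\xi\ip{B_k(x-x_k)}{x-x_k}}-\xi\qquad(0\le k\le N).
\]
At $x_k$, the function $h_k$ has value $\varphi_k$, gradient $a_k$ and Hessian
$B_k$. By (I1) and (I2),
\begin{equation}\label{eq:hk}
h_k(x)\le\ip{a_k}{x}+b\|x-x_k\|.
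\end{equation}
Let $Y_{-1},\dots,Y_N$ be independent random variables with a fixed smooth even
density supported in $[-1,1]$, and set
\[
\varphi(x)=\mathbb E\max_{-1\le i\le N}\bigl(h_i(x)+\xi Y_i\bigr).
\]
This function is smooth and convex, and $\varphi\ge h_{-1}$. Call $i$ \emph{active}
at $x$ if $h_i(x)\ge\max_lh_l(x)-2\xi$. Indices that are inactive at $x$ can be
dropped from the maximum in a neighborhood of $x$. In particular, if only $i$ is
active, then $\varphi=h_i$ near $x$.

\emph{Step 1: only $l$ is active at $x_l$.}
We have $h_{-1}(x_l)\le\frac14\le\varphi_l-\frac14$. If $l\notin\{k,k+1\}$, then
\eqref{eq:hk} gives $h_k(x_l)\le1-\frac1K+2Kb\le\varphi_l-\frac1{4K}$. If $l=k+1$, put
$q=\ip{B_ks_k}{s_k}\ge\xi/b^2$. By (I3),
\[
\varphi_{k+1}-h_k(x_{k+1})\ge q/2-\sqrt{\xi q}\ge q/4 .
\]
All three margins exceed $2\xi$, which proves the interpolation conditions.

\emph{Step 2: few indices are active at any point.}
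Let $t=\|x\|/K$ and let $k\ge0$ be active at $x$. Then $h_k(x)\ge h_{-1}(x)-2\xi$.
Both $2\xi$ and $b\|x-x_k\|\le(1+t)/64$ are at most $(1+t^2)/32$. Hence
\eqref{eq:hk} gives $\ip{a_k}{x}\ge(1+t^2)/16$. By (I1), the number of such $k$ is
at most
\[
256K^4t^2/(1+t^2)^2\le64K^4 .
\]
There is no such $k$ if $t=0$ or $t\ge16K^2$. Near those points, $\varphi=h_{-1}$.

\emph{Step 3: derivative bounds.}
It remains to consider $\|x\|\le16K^3$. Up to an affine function,
$h_k(x)=\xi\Phi(\xi^{-1/2}B_k^{1/2}(x-x_k))$, where $\Phi(y)=\sqrt{1+\|y\|^2}$. The
first three derivatives of $\Phi$ are bounded by an absolute constant in every
dimension. Since $\|\xi^{-1/2}B_k^{1/2}\|\le K/(b\delta)$ and $\|a_k\|\le K$, we get
\[
\|\nabla^j(h_i/\xi)(x)\|\le C_K\delta^{-j}\qquad(j=1,2,3),
\]
and this also holds for $i=-1$. Near $x$ we have
$\varphi=\xi\Psi((h_i/\xi)_{i\text{ active}})$, where $\Psi$ is a fixed
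mollification of the maximum of at most $64K^4+1$ variables. The first three
derivatives of $\Psi$ are bounded in terms of $K$. The chain rule completes the
proof.
\end{proof}

\subsection{Hard instances}

Adding a quadratic does not change the H\"older constant of the Hessian. We use
this to attach an ill-conditioned part to $\varphi$.

\begin{lemma}[From interpolation data to instances]\label{lem:instance}
In Lemma~\ref{lem:interp}, let $V\subseteq\R^n$ have orthogonal projector $P_V$, and
let $E>0$ satisfy $E^\alpha\le\delta$. Let $Q\ge0$ be a quadratic form on $V$ with
$\|\nabla^2Q\|\le4$ and $Q(x_0)=0$. Then
\[
f:=(E\varphi+Q)\circ P_V
\]
satisfies $(f,x_0)\in\cF(\nu,C_K',C_K',C_K')$, where $C_K'$ depends only on $K$.
Moreover, $f(x)-f_\star>E/4$ whenever $P_Vx\in\{x_0,\dots,x_N\}$.
\end{lemma}

\begin{proof}
Since $E\le\delta^{1+\nu}\le\delta$, we have $\|\nabla^2f\|\le C_K+4$ and
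\[
\|\nabla^2f(x)-\nabla^2f(y)\|
\le\frac{2C_KE}{\delta}\min\Bigl\{1,\frac{\|x-y\|}\delta\Bigr\}
\le2C_K\|x-y\|^\nu .
\]
The lower bound on $\varphi$ shows that $X_\star=V^\perp$ and $f_\star=E/8$. It also
shows that $f(x)\le f(x_0)\le E$ implies $\|P_Vx\|\le3K$. The last claim follows from
$\varphi_k\ge\frac12$.
\end{proof}

\begin{remark}[Normalization]\label{rem:scale}
In the lower-bound proofs we may assume that $L,M,D$ and $\Delta_0$ exceed any given
constant. To see this, replace $(f,x_0)$ by $(bt^2f(\cdot/t),tx_0)$, choosing first
$t\le1$ and then $b\le1$ as small constants. This multiplies $L,M,D$ by
$bt^{-\nu},b,t$, and it multiplies steps by $t$ and function gaps by $bt^2$.
Acceptance ratios, relative model decreases and relative residuals are unchanged.
Gradients become smaller, so the tolerances $\|g_k\|^2$ and $\|g_k\|^\theta$ can only
become stricter.
\end{remark}

\section{Analysis of the fractional-decrease method}

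\subsection{A lower bound for every deterministic implementation}

\begin{theorem}[Work lower bound, Variant A]\label{thm:Alower}
Fix the class $\cF$, the initial radius $\Delta_0>0$ and $\bar\tau\in(0,1)$. There are
$c,\eps_0>0$ such that the following holds for every $\eps\in(0,\eps_0]$ and every
implementation of Variant~A.
\begin{itemize}
\item[(i)] If $\tau_k\le\bar\tau$ for all $k$, then
$W(\eps)\ge c\,\eps^{-(4+\nu)/(2+2\nu)}$ on some instance in $\cF$.
\item[(ii)] If $\tau_k\le\|g_k\|^2$ for all $k$, then
$W(\eps)\ge c\,\eps^{-(6+3\nu)/(2+2\nu)}$ on some instance in $\cF$.
\end{itemize}
\end{theorem}

In iteration $k$, condition \eqref{eq:FD} will force a move of constant length along a
new direction $e_{k+1}$. A chain of $T$ hidden coordinates is tied to this direction.
The move decreases the model enough only if the entire chain moves with it, and each
product reveals just one link.

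\begin{proof}
\emph{Step 1: parameters.}
Let $E=4\eps$ be small and $\delta=E^\alpha$. In case (i), put $\tau=\bar\tau$ and
$\chi=(1-\sqrt{\bar\tau})/4$. In case (ii), put $\chi=\frac18$ and $\tau=4E^2/\chi^2$.
In both cases we may assume that $\sqrt\tau\le1-4\chi$, $\delta\le\frac12$ and
$32E\delta\le1$. Set
\[
K=\chi^{-4},\qquad N=\Bigl\lfloor\frac1{2K\delta}\Bigr\rfloor,\qquad
T=\Bigl\lfloor\frac{\chi}{\sqrt{\tau E\delta}}\Bigr\rfloor,\qquad n=3(N+2)(T+1).
\]
Since $NT\ge c\,\tau^{-1/2}E^{-(1+3\alpha)/2}$, it suffices to find an instance with
$W(\eps)\ge NT$. By Remark~\ref{rem:scale}, we may assume that $\Delta_0\ge K$ and
$L,M,D\ge C_K'$.

\emph{Step 2: the chains.}
We will select orthonormal vectors in $\R^n$, arranged in blocks
$(e_k,e_{k,1},\dots,e_{k,T})$ for $0\le k\le N+1$. Let $V$ be their span and let $P$
be the orthogonal projector onto $\spn\{e_0,\dots,e_{N+1}\}$. Define
\[
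Q(x)=\frac12\sum_{k=0}^{N+1}\sum_{i=1}^T(z_{k,i}-z_{k,i-1})^2,\qquad
z_{k,0}=\frac{\ip{e_k}{x}}{\sqrt T},\qquad z_{k,i}=\ip{e_{k,i}}{x}\quad(i\ge1).
\]
Then $\|\nabla^2Q\|\le4$, and $Q$ vanishes on the vectors
$\hat e_k=e_k+T^{-1/2}\sum_ie_{k,i}$, which have norm $\sqrt2$. By Cauchy--Schwarz,
$(z_{k,i}-z_{k,0})^2\le T\sum_j(z_{k,j}-z_{k,j-1})^2$. Summing over $k$ and $i$ gives
$\|P_Vx-\sum_k\ip{e_k}{x}\hat e_k\|\le T\sqrt{2Q(x)}$, and therefore
\begin{equation}\label{eq:chain1}
\|P_Vx\|\le\sqrt2\,\|Px\|+T\sqrt{2Q(x)}.
\end{equation}
Taking $i=T$ instead gives
\begin{equation}\label{eq:chain2}
\ip{e_{k,T}}{x}=0\quad\Longrightarrow\quad|\ip{e_k}{x}|\le T\sqrt{2Q(x)}.
\end{equation}

\emph{Step 3: the resisting oracle.}
Fix block $0$, and put $x_0=\hat e_0$ and $\varphi_0=1$. The other vectors are fixed
during the run. Each is chosen orthogonal to the vectors fixed before it and to all
queries and steps produced so far. We stop the simulation as soon as $NT$ products
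have been requested, so the dimension $n$ leaves room for these choices.

At the start of iteration $k$, blocks $0,\dots,k$ have been fixed, and we fix
$e_{k+1}$. When the $i$th query of this iteration arrives, with $i\le T$, we fix
$e_{k+1,i}$ before answering. Once $s_k$ is returned, we fix the rest of block $k+1$.
In particular, $u_k:=Px_k$ lies in $\spn\{e_0,\dots,e_k\}$. Define
\[
d_k=e_{k+1}-u_k,\qquad
a_k=\frac{e_k}{\ip{e_k}{u_k}}+(1-2\delta)e_{k+1},\qquad
B_k=\frac1{2\delta}\bigl(a_ka_k^\top+\chi^{-4}\Pi_k\bigr),
\]
where $\Pi_k$ is the orthogonal projector onto
$\spn\{e_0,\dots,e_{k+1}\}\cap d_k^\perp$. Then
\begin{equation}\label{eq:newton}
\ip{a_k}{u_k}=1,\qquad\ip{a_k}{d_k}=-2\delta,\qquad B_kd_k=-a_k .
\end{equation}
The oracle answers according to
\[
f(x_k)=E\varphi_k+Q(x_k),\qquad g_k=Ea_k+\nabla Q(x_k),\qquad H_k=EB_k+\nabla^2Q .
\]
Because $\nabla^2Q$ couples only neighbors in a chain, each answer involves only
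vectors that are already fixed. After $s_k$ is returned, we define $\varphi_{k+1}$ by
the identity in (I3). Then $f(x_k+s_k)=m_k(s_k)$. Thus $\rho_k=1$, the step is
accepted, and $\Delta_{k+1}\ge\Delta_k\ge K$.

\emph{Step 4: the invariants.}
We prove by induction on $k\le N$ that (I3) holds for all earlier steps and that
\begin{gather}
Q(x_k)\le\tau E\delta,\qquad1-k\delta\le\varphi_k\le1,\qquad
\ip{e_k}{u_k}\ge2\chi,\qquad\|u_k\|\le1/\chi,\label{eq:inv1}\\
|\ip{a_{k-1}}{u_k}|\le1\quad(k\ge1),\qquad
|\ip{a_l}{u_k}|\le1-2\chi\quad(l\le k-2).\label{eq:inv2}
\end{gather}
This is clear for $k=0$. Assume it up to some index $k<N$.

For $l\le k$ we then have $\|a_l\|\le1/\chi$ and $\|B_l\|\le K/\delta$, and
\eqref{eq:chain1} gives $\|P_Vx_l\|\le2/\chi$. Also,
$\sum_{l\le k}\ip{a_l}{x}^2\le2\chi^{-2}\|x\|^2$, and $\ip{a_j}{u_l}=0$ for $j>l$. Hence
the data $(P_Vx_l,\varphi_l,a_l,B_l)_{l\le k}$ satisfy (I1)--(I3). At any moment of
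iteration $k$, we may therefore complete the orthonormal system and apply
Lemma~\ref{lem:instance}. This produces an instance in $\cF$ that agrees with all
answers given so far and has $F_k>\eps$. Being deterministic, the implementation
repeats the simulated run on that instance. So if the count of products reaches $NT$
in iteration $k$, the theorem is proved. Otherwise a step $s_k$ is returned, and it
satisfies \eqref{eq:FD}.

We have $\tau_k\le\tau$. In case (ii), this follows from $\|\nabla Q\|^2\le8Q$, which
gives $\|g_k\|^2\le2E^2/\chi^2+16\tau E\delta\le\tau$. By \eqref{eq:newton},
\[
m_k(s)=E(\varphi_k-\delta)+\tfrac E2\ip{B_kv}{v}+Q(x_k+s),\qquad
v=P(x_k+s)-e_{k+1}.
\]
The last two terms vanish at $s=\hat e_{k+1}-P_Vx_k$, which has norm at most
$\sqrt2+2/\chi\le\Delta_k$. Hence
$p_k^\star(\Delta_k)=E\delta+Q(x_k)\le(1+\tau)E\delta$. By \eqref{eq:FD}, the step $s_k$
is suboptimal by at most $\frac{\tau}{1+\tau}p_k^\star(\Delta_k)$. With
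$v=u_{k+1}-e_{k+1}$, this means
\begin{equation}\label{eq:energy}
\tfrac E2\ip{B_kv}{v}+Q(x_{k+1})\le\tau E\delta .
\end{equation}
Since $\varphi_{k+1}=\varphi_k-\delta+\frac12\ip{B_kv}{v}$, the first two claims in
\eqref{eq:inv1} follow. From \eqref{eq:energy} we also get
\[
|\ip{a_k}{v}|\le2\delta\sqrt\tau\le2\delta(1-4\chi),\qquad
\|\Pi_kv\|\le2\delta\chi^2\le\chi^2 .
\]
Write $v=-td_k+\Pi_kv$. Then $2\delta t=\ip{a_k}{v}-\ip{a_k}{\Pi_kv}$, so
$|t|\le1-3\chi$. Moreover,
\[
u_{k+1}=(1-t)e_{k+1}+tu_k+\Pi_kv .
\]
Consequently,
\[
\ip{e_{k+1}}{u_{k+1}}\ge3\chi-\chi^2\ge2\chi,\qquad
\|u_{k+1}\|\le2+\frac{1-3\chi}\chi+\chi^2\le\frac1\chi .
\]
For $l\le k-1$ we have $a_l\perp e_{k+1}$, so
$|\ip{a_l}{u_{k+1}}|\le|t|+\chi\le1-2\chi$. Finally,
\[
\ip{a_k}{s_k}=-2\delta+\ip{a_k}{v}\in[-4\delta,-8\chi\delta].
\]
This gives $|\ip{a_k}{u_{k+1}}|\le1$ and
$\ip{B_ks_k}{s_k}\ge32\chi^2\delta\ge\delta/K$. The induction is complete.

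\emph{Step 5: counting products.}
Suppose that some iteration $k<N$ returns its step after fewer than $T$ products. Then
$e_{k+1,T}$ is fixed after $s_k$, so it is orthogonal to $x_{k+1}$. By
\eqref{eq:inv1} and \eqref{eq:chain2},
\[
2\chi\le\ip{e_{k+1}}{x_{k+1}}\le T\sqrt{2\tau E\delta}\le\sqrt2\,\chi,
\]
which is impossible. Hence the count reaches $NT$ in some iteration $k<N$, and Step~4
supplies the instance.
\end{proof}

\subsection{A matching upper bound}

\begin{theorem}[Work upper bound, Variant A]\label{thm:Aupper}
Let Assumptions~\ref{ass:class} and~\ref{ass:radius} hold, and let $\bar\tau>0$.
Variant~A has an implementation, using $M$ but not $\nu$, $L$ or $D$, such that
$W(\eps)=\cO(\eps^{-(4+\nu)/(2+2\nu)})$ if $\tau_k=\bar\tau$, and
$W(\eps)=\cO(\eps^{-(6+3\nu)/(2+2\nu)})$ if $\tau_k=\min\{\bar\tau,\|g_k\|^2\}$.
\end{theorem}

\begin{proof}
Let $s^{(j)}$ minimize $m_k$ over the part of the trust region that lies in
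$\spn\{g_k,\dots,H_k^{j-1}g_k\}$. Computing $s^{(1)},\dots,s^{(j)}$ takes $j$ products.
This set contains the $j$th iterate of the accelerated projected gradient method
started at zero, whose error is at most $2M\Delta_k^2/j^2$ \cite[Theorem~4.4]{BT09}.
Hence, as in \cite{CD18},
\[
p_k^\star(\Delta_k)-p_k(s^{(j)})\le2M\Delta_k^2/j^2 .
\]
Return the first $s^{(j)}$ with $2M\Delta_k^2/j^2\le\tau_kp_k(s^{(j)})$. This test
implies \eqref{eq:FD}, and it is met once
$2M\Delta_k^2/j^2\le\tau_kp_k^\star(\Delta_k)/(1+\tau_k)$.

By \eqref{eq:MD}, Lemma~\ref{lem:phase} applies. In a phase we therefore have
$p_k(s_k)\ge cE^{1+\alpha}$ and $|\cI|\le CE^{-\alpha}$. Each iteration costs at most
$C(\tau_kE^{1+\alpha})^{-1/2}$ products. For the second choice of tolerances,
\eqref{eq:basic} gives $\tau_k\ge cE^2$. Summing over phases proves both bounds.
\end{proof}

\section{Analysis of the Steihaug--Toint method}

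\subsection{Estimates along the conjugate-gradient path}

A step stopped by \eqref{eq:forcing} need not satisfy \eqref{eq:FD}. It does satisfy
such a condition for the smaller radius $\|s_k\|$. This is a version of Yuan's theorem
\cite{Yua00}; we include a short proof, with a weaker constant, that allows singular
Hessians. We drop the index $k$.

\begin{lemma}[Decrease, length and cost]\label{lem:cg}
Let $0\preceq H\preceq MI$, and let $s$ be a step of Variant~B that uses $J$ segments.
Suppose that the residuals $r_i=g+Hy_i$ satisfy $\|r_i\|\ge r>0$ for $i<J$. Then
\[
\text{\rm(i)}\ \ p(s)\ge\frac{p^\star(\|s\|)}3,\qquad
\text{\rm(ii)}\ \ J\le2+2\Bigl(\frac{M\|s\|}r\Bigr)^{2/3},\qquad
\text{\rm(iii)}\ \ \Bigl(\frac{M\|s\|}r\Bigr)^{2/3}\le1+\frac{2Mp(s)}{r^2}.
\]
\end{lemma}

\begin{proof}
We use the classical CG identities \cite{HS52}. The residuals are mutually orthogonal,
and $r_i\perp y_i$. The directions $d_i=-\|r_i\|^2\sum_{l\le i}r_l/\|r_l\|^2$ are
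conjugate, and the full step sizes $\|r_i\|^2/\ip{Hd_i}{d_i}$ lie in $[1/M,\infty]$.
Write $s=\sum_{i<J}t_id_i$, where only the last step may be shortened, and put
$w_i=\sum_{l=i}^{J-1}t_l\|r_l\|^2$. Then
\begin{equation}\label{eq:cgid}
\|s\|^2=\sum_{i<J}\frac{w_i^2}{\|r_i\|^2},\qquad p(s)\ge\frac{w_0}2,\qquad
w_i-w_{i+1}\ge\frac{\|r_i\|^2}M\quad(i<J-1).
\end{equation}

(i) Define $\hat r>0$ by $\hat r^{-2}=\sum_{i<J}\|r_i\|^{-2}$. By \eqref{eq:cgid},
$\hat r\|s\|\le w_0\le2p(s)$. Concavity of $p$ gives
$p(v)\le p(y_i)-\ip{r_i}{v}\le p(s)-\ip{r_i}{v}$ for every $v$ and $i<J$. Average these
inequalities with weights $\hat r^2/\|r_i\|^2$. The averaged residual has norm $\hat r$,
so $p(v)\le p(s)+\hat r\|v\|\le3p(s)$ whenever $\|v\|\le\|s\|$.

(ii) Let $h=\lfloor(J-1)/2\rfloor$; we may assume $h\ge1$. Then $w_h\ge hr^2/M$ and
\[
\sum_{i<h}\frac{\|r_i\|^2}{w_i^2}
\le M\sum_{i<h}\Bigl(\frac1{w_{i+1}}-\frac1{w_i}\Bigr)\le\frac{M^2}{hr^2}.
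\]
Cauchy--Schwarz and \eqref{eq:cgid} now give $h^2\le\|s\|^2M^2/(hr^2)$. Since
$J\le2h+2$, the claim follows.

(iii) Put $z=2Mp(s)/r^2$, so that $z\ge Mw_0/r^2\ge J-1$. Then
$(M\|s\|/r)^2\le J(Mw_0/r^2)^2\le(1+z)^3$.
\end{proof}

\subsection{Universal iteration complexity}

\begin{theorem}[Iteration bound, Variant B]\label{thm:Biter}
Let Assumptions~\ref{ass:class} and~\ref{ass:radius} hold. If $\theta>0$ or $\nu=0$,
then Variant~B satisfies $k(\eps)=\cO(\eps^{-1/(1+\nu)})$. Otherwise,
$k(\eps)=\cO(\eps^{-1/(1+\nu)}\log(1/\eps))$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:cg}(i) and \eqref{eq:MD} give \eqref{eq:D}, so Lemma~\ref{lem:phase}
applies. Choose a constant $c_1\in(0,1]$ such that $\Delta_k>c_1E^\alpha$ in every phase
and $Lc_1^{1+\nu}\le(1-\kappa)/(2D)$. Call $k\in\cI\cap\cS$ \emph{short} if
\[
\|s_k\|\le c_1E^\alpha\qquad\text{and}\qquad\|g_k\|\le G:=E^{(1+\alpha)/2}.
\]
Every other $k\in\cI\cap\cS$ has $p_k(s_k)\ge cE^{1+\alpha}$. If the first inequality
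fails, this follows from \eqref{eq:D}. If the second fails, it follows from the Cauchy
decrease $p_k(s_k)\ge\frac12\|g_k\|\min\{\|g_k\|/M,\Delta_k\}$ and \eqref{eq:basic}.
Hence at most $CE^{-\alpha}$ successful iterations of the phase are not short.

A short step is interior, so it satisfies \eqref{eq:forcing}. With
$\kappa_E=\min\{\kappa,G^\theta\}$, estimate \eqref{eq:taylor} gives
\[
\|g_{k+1}\|\le\kappa_E\|g_k\|+(1-\kappa)E/(2D).
\]
Suppose that $j+1$ consecutive elements of $\cI\cap\cS$ are short. At the last of them,
$E/D<\|g_k\|\le\kappa_E^jG+E/(2D)$. Therefore
\[
j\le\frac{\log\bigl(2DE^{-(1-\alpha)/2}\bigr)}{\log(1/\kappa_E)}.
\]
The right-hand side is at most $C$ if $\theta>0$ or $\alpha=1$, and at most
$C(1+|\log E|)$ otherwise. Apply Lemma~\ref{lem:phase}(iii) and sum over phases.
\end{proof}

\subsection{The exact work exponent}

\begin{theorem}[Work upper bound, Variant B]\label{thm:Bupper}
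Under Assumptions~\ref{ass:class} and~\ref{ass:radius}, Variant~B satisfies
$W(\eps)=\cO(\eps^{-e(\nu,\theta)})$.
\end{theorem}

\begin{proof}
In a phase, \eqref{eq:forcing} and \eqref{eq:basic} allow us to apply
Lemma~\ref{lem:cg} with $r=cE^{1+\theta}$. The work of the phase is thus at most
\[
2|\cI|+2\sum_{k\in\cI}(M\|s_k\|/r)^{2/3}.
\]
By Lemma~\ref{lem:phase}(iv), Lemma~\ref{lem:cg}(iii) and Lemma~\ref{lem:phase}(ii),
in this order, this is at most $C(|\cI|+r^{-2/3}+E/r^2)$. The proof of
Theorem~\ref{thm:Biter} gives $|\cI|\le C/E$ in all cases, so the work is at most
$CE^{-1-2\theta}$. This settles $\theta=0$, since $e(\nu,0)=1$. If $\theta>0$, then
$|\cI|\le CE^{-\alpha}$ and $\|s_k\|\le\Delta_{\max}$ give the second bound
$CE^{-\alpha}r^{-2/3}$.
\end{proof}

\begin{theorem}[Work lower bound, Variant B]\label{thm:Blower}
Fix $\cF$, $\Delta_0>0$, $\kappa\in(0,1)$ and $\theta\in[0,1]$. For every sufficiently
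small $\eps$, there is an instance in $\cF$ on which Variant~B has
$W(\eps)\ge c\,\eps^{-e(\nu,\theta)}$, for every choice of radii allowed by
Algorithm~\ref{alg:tr}.
\end{theorem}

\begin{proof}
Let $E=4\eps$. We first construct a family of instances. Its parameters are a constant
$\sigma\in(0,1]$, a number $\delta\le\frac12$ and an integer $T$. Put
\[
\ell=\frac{2-2\delta}{\sqrt{1+(1-2\delta)^2}}\in[1,\sqrt2],\qquad
\omega=\frac{\sigma\ell}{T^{3/2}},\qquad R=\frac{\sigma\ell^2}{T^2},\qquad
\mu=2E\delta-R .
\]
We require, with constants independent of $E$, that
\begin{equation}\label{eq:params}
E^\alpha\le\delta\le CE^{1/3},\qquad T\ge cE^{-2/3},\qquad\mu\ge cE\delta .
\end{equation}

\emph{Step 1: the instance.}
Let $V=\R^{N+2}\oplus Z$, where $Z=\{z\in\R^T:\sum_iz_i=0\}$ and $N$ is chosen below.
Let $e_0,\dots,e_{N+1}$ be the standard basis of the first summand. Let $\zeta_i\in Z$
be the projection of the $i$th unit vector of $\R^T$. Set
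\[
Q(x)=\frac12\sum_{i=1}^{T-1}\ip{\zeta_i-\zeta_{i+1}}{x}^2,\qquad x_k=e_k,\qquad
\varphi_k=1-k\delta,\qquad a_k=e_k+(1-2\delta)e_{k+1}.
\]
For fixed $k$, the vectors
\[
q_0=-\frac{a_k}{\|a_k\|},\qquad
q_i=\frac{e_{k+1}-(1-2\delta)e_k}{\sqrt T\,\|a_k\|}+\zeta_i\quad(1\le i\le T)
\]
are orthonormal. For $i\ge1$, the differences $q_i-q_{i+1}=\zeta_i-\zeta_{i+1}$ do not
depend on $k$, so one chain serves all iterations. Define $B_k$ by
\[
EB_k=\frac{vv^\top}\mu+\frac\sigma Tq_1q_1^\top,\qquad v=Ea_k+\omega q_1 .
\]
For $d=e_{k+1}-e_k$ we have $\ip{a_k}{d}=-2\delta$, $\ip{q_1}{d}=\ell/\sqrt T$ and
$\ip{v}{d}=-\mu$. Hence $B_kd=-a_k$ and $\ip{B_kd}{d}=2\delta$, which gives (I3). By
\eqref{eq:params}, $\|v\|\le CE$ and $1/(ET)\le CE^{-1/3}\le C/\delta$, so
$\|B_k\|\le C/\delta$. Thus (I1) and (I2) hold for a constant $K\ge2$ and
$N=\lfloor1/(2K\delta)\rfloor$.

Lemma~\ref{lem:instance} now gives an instance with
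\[
g_k=Ea_k,\qquad H_k=EB_k+\nabla^2Q,\qquad F_k>\eps\qquad(0\le k\le N).
\]
Since $Q$ vanishes on $\R^{N+2}$, we have $H_kd=-g_k$ and $f(x_k+d)=m_k(d)$. By
Remark~\ref{rem:scale}, we may assume that the instance lies in $\cF$ and that
$\Delta_0>\sqrt2=\|d\|$.

\emph{Step 2: the CG iterates.}
In the coordinates $\beta=\ip{v}{s}$ and $z_i=\ip{q_i}{s}$,
\[
-p_k(s)=\beta+\frac{\beta^2}{2\mu}-\omega z_1+\frac{\sigma}{2T}z_1^2
+\frac12\sum_{i=1}^{T-1}(z_i-z_{i+1})^2 .
\]
The span of $q_0,\dots,q_T$ is invariant under $H_k$. In this basis, $H_k$ is positive
definite and tridiagonal with nonzero off-diagonal entries, and $g_k$ is parallel to
$q_0$. Hence $y_j$ minimizes the model over $\spn\{q_0,\dots,q_{j-1}\}$, and
$y_{T+1}=d$. For $1\le j\le T$, the optimality conditions show that $y_j$ has
coordinates
\[
\beta=-\mu,\qquad z_i=\max\{j-i,0\}\,\omega_j,\qquad\text{where }
\omega_j:=\frac\omega{1+\sigma(j-1)/T}.
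\]
Its residual is $-\omega_jq_j$, and $2p_k(y_j)=\mu+\omega z_1\le\mu+T\omega^2$.
Consequently, for $1\le j\le T$,
\begin{equation}\label{eq:plateau}
\|g_k+H_ky_j\|\ge\omega/2,\qquad2p_k(y_j)\le\mu+\sigma R,\qquad2p_k(d)=\mu+R .
\end{equation}
By \eqref{eq:cgid}, the norm increases along the CG polygon. The polygon therefore stays
strictly inside any trust region of radius at least $\Delta_0$.

\emph{Step 3: choice of parameters.}
Take
\[
\sigma=1,\qquad T=\bigl\lfloor(8E^{1+\theta})^{-2/3}\bigr\rfloor,\qquad
\delta=\max\{E^\alpha,\ 2/(ET^2)\}.
\]
Then $R\le E\delta$ and $2/(ET^2)\le CE^{(1+4\theta)/3}$, so \eqref{eq:params} holds for
small $E$. Moreover, $\omega/2\ge4E^{1+\theta}>\|g_k\|^{1+\theta}$. By
\eqref{eq:plateau}, the test \eqref{eq:forcing} fails for all $j\le T$.

By induction, each iteration $k<N$ spends $T+1$ products, returns $s_k=e_{k+1}-e_k$ and
has $\rho_k=1$, so the radius never shrinks. Hence
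\[
W(\eps)\ge NT\ge c\min\{E^{-\alpha}T,\ ET^3\}\ge cE^{-e(\nu,\theta)}.\qedhere
\]
\end{proof}

\begin{remark}
In this example $f(x_{k+1})-f(x_k)=\frac12\ip{g_k}{s_k}$. The lower bound therefore also
holds for line-search Newton--CG with the test \eqref{eq:forcing}, if Armijo
backtracking starts from the unit step and uses a constant of at most $\frac12$.
\end{remark}

The same family removes the restriction $\bar\tau<1$ for CG-based solvers.

\begin{corollary}[Arbitrary fractions]\label{cor:alltau}
Let $\bar\tau>0$ be arbitrary. Consider an implementation of Variant~A with
$\tau_k\le\bar\tau$ that runs CG from zero in each iteration and returns either a vertex
of the CG polygon or its intersection with the trust-region boundary. For every
sufficiently small $\eps$, some instance in $\cF$ has
$W(\eps)\ge c\,\eps^{-(4+\nu)/(2+2\nu)}$.
\end{corollary}

\begin{proof}
In the preceding construction, take $\delta=E^\alpha$ and $\sigma=1/(3+3\bar\tau)$. For
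small $E$, there is an integer $T$ with $(1+\sigma/2)R\le2E\delta\le(1+\sigma)R$. Then
$T=\Theta(E^{-(1+\alpha)/2})$ and $\sigma R/2\le\mu\le\sigma R$, so \eqref{eq:params}
holds. By \eqref{eq:plateau}, $p_k(y_j)\le2\sigma p_k(d)<p_k(d)/(1+\bar\tau)$ for
$j\le T$. The solver must therefore return $y_{T+1}=d$, and
$W(\eps)\ge NT\ge cE^{-(1+3\alpha)/2}$.
\end{proof}

\section{Analysis of the shifted method}

Both lower bounds rely on steps with $p_k(s_k)\ll\|g_k\|\|s_k\|$. Variant~C never
produces such a step. We again drop the index $k$.

\begin{lemma}[Properties of the shifted step]\label{lem:shift}
Let $0\preceq H\preceq MI$ and $g\neq0$. The step $s$ of Variant~C has the following
properties.
\begin{itemize}
\item[(i)] $p(s)\ge\|g\|\|s\|/32>0$.
\item[(ii)] $\|g+Hs\|\le2\|g\|$, and $\|g+Hs\|\le\|g\|/2$ if $\|s\|<\Delta$.
\item[(iii)] Computing $s$ takes at most $C(1+\sqrt{M\|s\|/\|g\|})$ products.
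\end{itemize}
\end{lemma}

\begin{proof}
Let $\psi(\lambda)=\lambda\|(H+\lambda I)^{-1}g\|/\|g\|$. By the spectral theorem,
$\psi\le1$, $\psi(M)\ge\frac12$ and $\psi(\lambda/2)\ge\psi(\lambda)/2$. The computed
value $\psi_i=\lambda_i\|y_i\|/\|g\|$ differs from $\psi(\lambda_i)$ by at most
$\frac1{32}$. Let $i$ be the last index. Either $i=0$ or $\psi_{i-1}>\frac14$, and in
both cases $\psi_i\ge\frac1{16}$.

With $e=(H+\lambda_iI)y_i+g$, we have
\[
p(y_i)=\tfrac12\ip{Hy_i}{y_i}+\lambda_i\|y_i\|^2-\ip{e}{y_i}\ge\|g\|\|y_i\|/32 .
\]
Concavity of $p$ gives (i). Next, $\|g+Hy_i\|\le(\psi_i+\frac1{32})\|g\|$, and $g+Hs$ is
a convex combination of $g$ and $g+Hy_i$. If $\|s\|<\Delta$, then $s=y_i$ and
$\psi_i\le\frac14$. This proves (ii).

The $l$th system has condition number at most $1+2^l$, so MINRES solves it to the
required accuracy with $C2^{l/2}$ products. The total is at most $C\sqrt{M/\lambda_i}$,
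which is a constant if $i=0$. If $i\ge1$, then
$\lambda_i\Delta>\frac12\lambda_{i-1}\|y_{i-1}\|>\|g\|/8$. Together with
$\psi_i\ge\frac1{16}$, this gives $\lambda_i\|s\|\ge\|g\|/16$, and (iii) follows.
\end{proof}

\begin{theorem}[Iteration and work bounds, Variant C]\label{thm:C}
Under Assumptions~\ref{ass:class} and~\ref{ass:radius}, Variant~C satisfies
\[
k(\eps)=\cO\bigl(\eps^{-1/(1+\nu)}\bigr),\qquad
W(\eps)=\cO\bigl(\eps^{-(2+\nu)/(2+2\nu)}\bigr).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:shift}(i) and \eqref{eq:basic}, $p_k(s_k)\ge F_k\|s_k\|/(32D)$. Thus
Lemma~\ref{lem:phase} applies, and its parts (ii) and (iv) give
$\sum_{k\in\cI}\|s_k\|\le C$.

Choose $c_1>0$ such that $\Delta_k>c_1E^\alpha$ in every phase and
$LDc_1^{1+\nu}\le\frac14$. For $k\in\cI\cap\cS$, put $t_k=\|s_k\|E^{-\alpha}$. By
Lemma~\ref{lem:shift}(ii) and \eqref{eq:taylor}, the ratio $\|g_{k+1}\|/\|g_k\|$ is at
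most $\frac34$ if $t_k\le c_1$, and at most $2+LDt_k^{1+\nu}$ otherwise. In both cases,
\[
\|g_{k+1}\|\le\tfrac34\exp(Ct_k)\,\|g_k\| .
\]
During the phase, $\|g_k\|\in[E/D,MD]$ and $\sum_kt_k\le CE^{-\alpha}$. Multiplying these
inequalities therefore gives $|\cI\cap\cS|\le CE^{-\alpha}$, and hence
$|\cI|\le CE^{-\alpha}$. By Lemma~\ref{lem:shift}(iii) and Cauchy--Schwarz, the work of
the phase is at most
\[
C|\cI|+CE^{-1/2}\Bigl(|\cI|\sum_{k\in\cI}\|s_k\|\Bigr)^{1/2}\le CE^{-(1+\alpha)/2}.
\qedhere
\]
\end{proof}

\section{Conclusion and outlook}

The convex iteration bound of \cite{Sir26} extends to truncated CG, with at most a
logarithmic loss, but the worst-case work depends strongly on how the subproblem is
stopped. Requiring a fixed fraction above one half of the optimal decrease makes every
deterministic matrix-free implementation more expensive than Cauchy steps. The CG
residual test matches the Cauchy bound for a constant forcing term and exceeds it for
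every forcing exponent $\theta>0$. With shifted systems, the saving in iterations gives a
better work bound for every $\nu>0$.

It remains open whether Theorem~\ref{thm:Alower} holds for randomized solvers, and for
arbitrary solvers when $\bar\tau\ge1$. In the latter case, a solver can leave enough
error in the quadratic part to satisfy the next decrease test without moving along the
new direction, so our induction does not apply. It would also be interesting to find the
least work attainable by any step rule within Algorithm~\ref{alg:tr}, and to determine
the corresponding exponents for UniCAT.

\end{document}
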